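# Feedforward Hebbian Learning with Nonlinear Output Units: a Convexity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A short proof is given of Troyer's Lyapunov theorem for Hebbian learning in networks with symmetric lateral connections, in its general formulation. A globally attracting equilibrium minimizes the Hopfield energy, which makes the equilibrium output the gradient of a convex function of the input. The theorem then follows from the chain rule, without the eigenvalue analysis or the two matrix lemmas of the original proof. Two supplementary results treat equilibria that are stable but not linearly stable, a case the original proof does not cover.*

**Keywords**—Lyapunov functions, Hebbian learning, Convexity, Hopfield energy, Global stability.

## 1. INTRODUCTION

A common model of unsupervised learning combines Hebbian feedforward weights with fixed recurrent connections among the output units (Amari & Takeuchi, 1978). Troyer (1996) proved that the averaged learning equations have a Lyapunov function whenever the recurrent connections are symmetric and the activation dynamics is globally stable. The difficulty is that the outputs depend only implicitly on the weights. One must show that a change of input and the resulting change of output have nonnegative inner product.

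Troyer's proof, the only earlier one known to us, does this by linearizing. It locates the eigenvalues of a nonsymmetric Jacobian and symmetrizes that matrix with a diagonal factor. It then applies two lemmas: one on the signs of the eigenvalues of a product of symmetric matrices, and one, proved by block decomposition, that allows the factor to be singular.

This paper replaces all of those steps with one observation. If the Hopfield energy falls along every orbit, and every orbit ends at the same point, then that point is a global minimum. The energy is affine in the input, so its minimum value is concave in the input, and this supplies the required sign.

Sections 2 and 3 give the model and an example. Section 4 states the theorem and explains the argument, and Section 5 relates it to earlier work. Section 6 examines the stability hypothesis. Formal proofs appear in the Appendix. The new proof is complete in Appendix A1 and uses nothing from the later appendices.

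## 2. MODEL AND NOTATION

Pattern $x^\alpha$ is presented with probability $p^\alpha$. Output node $i$ receives the afferent input $a_i^\alpha=\sum_m W_{im}x_m^\alpha$. Its activity is $y_i^\alpha$ and its output is $z_i^\alpha=g(y_i^\alpha)$. With lateral weights $T_{ij}=T_{ji}$, the activation dynamics is

$$\dot y_i^\alpha=-y_i^\alpha+\sum_j T_{ij}z_j^\alpha+a_i^\alpha. \tag{1}$$

Learning is slow and uses the equilibrium outputs of (1):

$$\dot W_{im}=-W_{im}+\sum_\alpha p^\alpha z_i^\alpha x_m^\alpha. \tag{2}$$

Multiplying (2) by the components of a pattern and summing over $m$ gives

$$\dot a_i^\alpha=-a_i^\alpha+\sum_\beta p^\beta(x^\alpha\cdot x^\beta)z_i^\beta. \tag{3}$$

A *Lyapunov function* is a continuous function that is nonincreasing along solutions. It is *strict* if it is constant on a time interval only when the solution is constant there.

We call an equilibrium *linearly stable* if all eigenvalues of its Jacobian have negative real part. This is the sense in which Troyer's proof uses the term "asymptotically stable". The weaker, topological sense (stable and attracting) is taken up in Section 6.

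## 3. AN EXAMPLE: A SELF-EXCITING CELL

Consider one cell with $g=\tanh$ and a self-connection of strength $\tau$:

$$\dot y=-y+\tau\tanh y+a.$$

For $\tau\le1$ the map $y\mapsto y-\tau\tanh y$ is an increasing bijection, so each input has one globally attracting equilibrium $y(a)$. The output increases with $a$ and is therefore the derivative of a convex function. This is the property we extend to networks.

The example also separates the two senses of stability. For $\tau<1$ every equilibrium is linearly stable. For $\tau=1$ and $a=0$ the equilibrium is stable and attracting, but its Jacobian vanishes, and $y(a)\sim(3a)^{1/3}$ is not differentiable there.

## 4. THE LYAPUNOV FUNCTION

**Theorem 1** (Troyer). *Let $g$ be increasing and continuously differentiable. Suppose that, for each weight matrix and each pattern, (1) has a unique equilibrium, which is globally attracting and linearly stable. Then*

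$$L=-\frac12\sum_{i,\alpha,\beta}p^\alpha p^\beta(x^\alpha\cdot x^\beta)z_i^\alpha z_i^\beta-\frac12\sum_{i,j,\alpha}p^\alpha T_{ij}z_i^\alpha z_j^\alpha+\sum_{i,\alpha}p^\alpha\int_{g(0)}^{z_i^\alpha}g^{-1}(\xi)\,d\xi \tag{4}$$

*is a Lyapunov function for (2).*

Appendix A1 proves Troyer's general formulation, which allows nonlinear couplings and nondecreasing $g$, and includes strictness.

To see the idea, let $P$ be the diagonal matrix of probabilities and let $U$ be the sum of the last two terms of (4). The Hopfield energy of (1) is $U-a\cdot Pz$. The equilibrium minimizes it globally, so the negative of the equilibrium energy is

$$\Phi(a)=\max_y\,\bigl[a\cdot Pg(y)-U(y)\bigr].$$

A maximum of affine functions is convex. The chain rule gives $\nabla\Phi=Pz$, and then

$$\dot L=-\dot a\cdot P\dot z=-\dot a\cdot(\nabla^2\Phi)\,\dot a\le0. \tag{5}$$

## 5. RELATION TO EARLIER ENERGY ARGUMENTS

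The function $L$, the use of the coordinates (3), and the first equality in (5) come from Troyer (1996), who credits the coordinates to Hirsch. The decrease of energy during activation is due to Cohen and Grossberg (1983) and Hopfield (1984). The formula $\nabla\Phi=Pz$ is an instance of the envelope theorem. Movellan (1990) differentiates the equilibrium energy in the same way to derive contrastive Hebbian learning. Seung and Zung (2017) derive Hebbian networks from an optimization problem by Legendre duality.

The closest precedents for (5) are Krotov and Hopfield (2021) and Niu (2026). Krotov and Hopfield write outputs as the gradient of a Lagrangian and obtain an identity of the form (5), assuming that the Lagrangian has positive semidefinite Hessian. Niu obtains the corresponding identity for the continuous-time difference-of-convex algorithm, assuming that the counterpart of $U$ is strongly convex.

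Convexity is a hypothesis in both works. The step contributed here is to notice that it follows at once from Troyer's hypothesis of global attraction.

## 6. DEGENERATE EQUILIBRIA

Without linear stability the outputs need not be differentiable, as Section 3 shows, so Troyer's argument does not apply. The function $\Phi$ remains convex, however, and for the network this is enough.

**Theorem 2.** *Theorem 1 holds without linear stability. So does its general formulation, including strictness, provided the learning potential $\mathcal C$ of Appendix A1 is convex.*

For arbitrary $\mathcal C$, the general formulation cannot be read in the topological sense.

**Theorem 3.** *The general formulation becomes false if linear stability is replaced by topological asymptotic stability.*

Thus the network theorem holds under both readings of "asymptotically stable". The general formulation holds under the reading used in Troyer's proof, and fails under the other.

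## 7. DISCUSSION

The proof applies one chain rule identity twice, first to activation and then to learning. Linear stability enters only to make the equilibrium a differentiable function of the input. The sign of $\dot L$ comes from global attraction, which Troyer assumes but needs only to define the input/output map.

Zeros of $g'$ require no separate treatment. This matters for strictness: Troyer asserts it for every strictly increasing $g$, but his argument establishes it when $g'>0$. The present proof gives it as asserted.

## NOMENCLATURE

- $a,\ y,\ z$: afferent input, activity and output
- $y(a),\ z(a)$: equilibrium activity and output
- $g$: transfer function
- $P$: positive diagonal matrix with entries $P_i$
- $T,\ \mathcal T$: lateral coupling and its potential
- $C,\ \mathcal C$: learning term and its potential
- $U$: Hopfield energy at zero input
- $\Phi$: negative of the equilibrium energy
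- $L$: Lyapunov function for learning

## APPENDIX

### A1. General Statement and Proof of Theorem 1

**Theorem 1** (General formulation). *Let $g:\mathbb R\to\mathbb R$ be nondecreasing and $C^1$, acting componentwise on $\mathbb R^k$. Let $T,C:\mathbb R^k\to\mathbb R^k$ satisfy $PT=\nabla\mathcal T$ and $PC=\nabla\mathcal C$, where $P$ is a positive diagonal matrix and $\mathcal T,\mathcal C$ are $C^2$. Suppose that for every $a\in\mathbb R^k$ the system*

$$\dot y=-y+T(z)+a,\qquad z=g(y), \tag{A1}$$

*has a unique equilibrium $y(a)$, which is globally attracting and linearly stable. Put $z(a)=g(y(a))$ and*

$$U(y)=\sum_iP_i\int_0^{y_i}\xi g'(\xi)\,d\xi-\mathcal T(g(y)).$$

*Then $L(a)=U(y(a))-\mathcal C(z(a))$ is a Lyapunov function for*

$$\dot a=-a+C(z(a)). \tag{A2}$$

*It is strict if $g$ is strictly increasing.*

**Proof.** Along any differentiable curve $y(t)$, the chain rule gives

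$$\dot U=(y-T(z))\cdot P\dot z. \tag{A3}$$

*Activation.* Fix $a$. Along an orbit of (A1),

$$\frac{d}{dt}\,(a\cdot Pz-U)=\dot y\cdot P\dot z=\sum_iP_i\,g'(y_i)\,\dot y_i^2\ge0. \tag{A4}$$

Every orbit tends to $y(a)$, so

$$\Phi(a):=a\cdot Pz(a)-U(y(a))=\max_y\,\bigl[a\cdot Pg(y)-U(y)\bigr]. \tag{A5}$$

As a maximum of affine functions of $a$, $\Phi$ is convex.

*Learning.* By uniqueness and the implicit function theorem, $y(a)$ is $C^1$. Let $a$ move along any differentiable curve, with $y=y(a)$. Since $y-T(z)=a$, (A3) reads $\dot U=a\cdot P\dot z$. Hence $\dot\Phi=\dot a\cdot Pz$, that is, $\nabla\Phi=Pz$. So $\Phi$ is $C^2$, and $P\dot z=H\dot a$, where the Hessian $H=\nabla^2\Phi$ is symmetric and positive semidefinite. Along (A2), therefore,

$$\dot L=(a-C(z))\cdot P\dot z=-\dot a\cdot H\dot a\le0.$$

Equality forces $H\dot a=0$, that is, $\dot z=0$. Thus $z$ is constant on any interval where $L$ is constant. If $g$ is strictly increasing, so are $y$ and $a=y-T(z)$ constant there. ∎

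When $g'>0$, the last step applies at a single instant and gives $\dot L<0$ whenever $\dot a\ne0$.

*The network case.* Discard patterns with $p^\alpha=0$ or $x^\alpha=0$, since they do not affect (2) and contribute only a constant to (4). For each remaining pattern, $Wx^\alpha$ ranges over all input vectors as $W$ varies. The equations (1) for different patterns are uncoupled, so together they satisfy the hypothesis on (A1) for every $a$. Index coordinates by $(i,\alpha)$ and take

$$P_{(i,\alpha)}=p^\alpha,\qquad \mathcal T=\frac12\sum_{i,j,\alpha}p^\alpha T_{ij}z_i^\alpha z_j^\alpha,\qquad \mathcal C=\frac12\sum_i\Bigl\|\sum_\alpha p^\alpha z_i^\alpha x^\alpha\Bigr\|^2. \tag{A6}$$

Then (A2) is (3). Since $\int_0^y\xi g'(\xi)\,d\xi=\int_{g(0)}^{g(y)}g^{-1}(\xi)\,d\xi$, the function $L$ is (4).

### A2. Proof of Theorem 2

The function $\mathcal C$ in (A6) is convex, so it suffices to treat the general formulation. Equations (A4) and (A5) did not use linear stability. Define

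$$D(b,a)=\Phi(b)-\Phi(a)-(b-a)\cdot Pz(a)=\Phi(b)-\bigl[b\cdot Pz(a)-U(y(a))\bigr].$$

This is a Bregman (1967) divergence. Differentiating one along a flow is a standard device in mirror descent (Nemirovsky & Yudin, 1983).

The number $D(b,a)$ is the integral of (A4) along the orbit that starts at $y(a)$ with input $b$. Hence $D(b,a)\ge0$. Equality forces $\dot z_i=g'(y_i)\dot y_i=0$ throughout that orbit, and so $z(b)=z(a)$.

*Regularity.* The finite convex function $\Phi$ is locally bounded. Applying $D(b,a)\ge0$ to all $b$ with $\|b-a\|=1$ shows that $z(a)$ is locally bounded, and hence so is $y(a)=a+T(z(a))$. If $a_n\to a$, every limit point of $y(a_n)$ is an equilibrium for $a$, and so equals $y(a)$. Thus $y$, $z$ and $L$ are continuous. Moreover,

$$0\le D(b,a)\le D(b,a)+D(a,b)=(b-a)\cdot P\,(z(b)-z(a))=o(\|b-a\|),$$

so $\nabla\Phi=Pz$ still holds.

*Descent.* Take a solution of (A2) on $[t_0,t_1]$, and let $s$ be a time at which $L$ is largest. Mark values at that time with the subscript $s$, and put $d(t)=D(a(t),a_s)$. Then

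$$d=a\cdot P(z-z_s)-U+U_s,\qquad \dot d=\dot a\cdot P(z-z_s).$$

Adding these, and using (A2) and the convexity of $\mathcal C$,

$$d+\dot d=\nabla\mathcal C(z)\cdot(z-z_s)-U+U_s\ge L_s-L\ge0.$$

So $e^td(t)$ is nondecreasing. It is also nonnegative and vanishes at $s$, so $d=0$ on $[t_0,s]$. On that interval $z=z_s$, and the formula for $d$ then gives $U=U_s$. Hence $L(t_0)=L_s\ge L(t_1)$.

If $L(t_0)=L(t_1)$, we may take $s=t_1$, so $z$ is constant on $[t_0,t_1]$. Strictness follows as in A1. ∎

### A3. Proof of Theorem 3

We use the following example of Whitney (1935); see also Hajłasz (2003). *For some $n$ there are a $C^2$ function $w:\mathbb R^n\to\mathbb R$ and a continuous path $\gamma:[0,1]\to\mathbb R^n$ such that $\nabla w(\gamma(t))=0$ for all $t$, but $w(\gamma(0))\ne w(\gamma(1))$.*

Scale $w$ so that $w(\gamma(1))-w(\gamma(0))=2$, and extend $\gamma$ continuously to $\mathbb R$ by constants. Write $y=(v,u)\in\mathbb R\times\mathbb R^n$, and let $\Gamma$ be the graph $u=\gamma(v)$. We first construct a strictly convex $C^2$ function $U$, of at least quadratic growth, with $\nabla U=(v,0)$ on $\Gamma$.

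Given $(s,u_0)\notin\Gamma$, choose $0<r<\|u_0-\gamma(s)\|$ and set

$$q(v,u)=\delta\bigl(\|u-\gamma(s)\|^2-r^2\bigr)-(v-s)^2,\qquad\delta>0.$$

Then $q(s,u_0)>0$. Since $\gamma$ is continuous and bounded, $q\le0$ on $\Gamma$ for small $\delta$. Choose countably many such functions $q_1,q_2,\dots$, with constants $\delta_j$, whose open sets $\{q_j>0\}$ cover the complement of $\Gamma$.

Let $\rho(\xi)=\frac12(\xi-\arctan\xi)$ for $\xi>0$, and $\rho(\xi)=0$ otherwise. This function is convex and $C^2$, with $0<\rho'(\xi)<\frac12$ for $\xi>0$. Put

$$U=\tfrac12v^2+\sum_j\varepsilon_j\,\rho(q_j),$$

with $0<\varepsilon_j\le2^{-j}$ small enough that the series converges in $C^2$ on bounded sets. On $\Gamma$ we have $\nabla U=(v,0)$. The second derivative of $U$ in the direction $(h,\eta)$ is at least

$$\Bigl(1-2\sum_j\varepsilon_j\rho'(q_j)\Bigr)h^2+2\sum_j\varepsilon_j\delta_j\rho'(q_j)\,\|\eta\|^2.$$

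For a nonzero direction this is positive unless $h=0$ and the point lies on $\Gamma$. That happens at most once on any line, so $U$ is strictly convex. Finally, $\rho(\xi)\ge\xi/2-1$ gives $U\ge\frac12v^2+\varepsilon_1(q_1/2-1)$, a quadratic with positive definite leading part.

Now take

$$g(\xi)=\xi,\qquad P=I,\qquad \mathcal T=\tfrac12\|y\|^2-U,\qquad \mathcal C=U+v-w(u).$$

Then (A1) is $\dot y=a-\nabla U(y)$. This is the gradient flow of the strictly convex, coercive function $U(y)-a\cdot y$, so it has a unique equilibrium, which is stable and globally attracting.

Writing $y(a)=(v,u)$, we have $L=w(u)-v$, and (A2) becomes $\dot a=(1,-\nabla w(u))$. The curve $a(t)=(t,0)$ has $y(a(t))=(t,\gamma(t))$, so it solves (A2). Along it, $L$ increases by $2-1=1$ between $t=0$ and $t=1$. ∎
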